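# Quadratics Decide Whether a Linear Time-Invariant Gradient Algorithm Exists for a Compact Set of Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies algorithms that consist of a linear time-invariant system in feedback with one gradient evaluation per step. The Hessians of the objective are only assumed to lie in a given compact set. We prove that some such algorithm converges globally and linearly for the whole class if and only if some such algorithm converges for the quadratics in the class. The order and the rate of the algorithm are not prescribed. Both properties are equivalent to a homotopy condition on the set of Hessians, and the result extends to maps that are not gradients. The construction is explicit, but its rate can be slow. We also treat bi-Lipschitz classes that are defined by incremental quadratic inequalities with scalar coefficients and contain a positive multiple of the identity. For these, the construction succeeds whenever any deterministic method has a dimension-free rate, and it is optimal up to a fixed polynomial.

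## I. Introduction

Many first-order methods are Lur'e systems: a linear system is connected in feedback with the gradient of the objective. This viewpoint has led to convex procedures for the analysis [2] and the synthesis [1], [3], [4] of algorithms. Gramlich, Ebenbauer and Scherer [1] consider the class $S(M,L)$ of functions whose curvature lies between two possibly indefinite matrices. They show that a globally convergent algorithm exists exactly when all symmetric matrices between $M$ and $L$ are non-singular. In that case a preconditioned gradient step is already a contraction.

For other prior knowledge about the Hessian, a contraction need not be available, and it is not clear when the synthesis problem has a solution. Testing on quadratics is known to be misleading. The heavy ball method, tuned for quadratics, can cycle on a strongly convex function [2]. This is an instance of the failure of the Kalman and Markus–Yamabe conjectures [5]–[7], which assert that stability of all linearizations implies global stability. Even for three linear plants, conditions on the real axis do not decide whether a common stabilizing controller exists [8]. The same existence question arises in integral control. There, determinant and eigenvalue tests are known for linear plants [9], and monotonicity or contraction conditions are known to be sufficient for nonlinear plants [10], [11].

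In this paper, we answer the existence question for every compact set of Hessians or Jacobians. The contributions are the following.

First, we show that Kalman's conjecture is true as a statement about synthesis, provided that order and rate are left free. If some algorithm works for the quadratics in the class, then another one works for the entire class. We give an equivalent homotopy condition, which is decidable for semi-algebraic sets.

Second, we give a scalar filter that makes a $C^1$ fixed-point iteration globally convergent whenever its linearizations obey a common exponential bound. The filter depends only on that bound.

Third, we compare the construction with arbitrary deterministic methods. For bi-Lipschitz classes given by scalar incremental quadratic inequalities and containing a positive multiple of the identity, we determine exactly when a dimension-free linear rate is possible. The number of evaluations per digit is then at most a constant times the eighth power of the number needed for linear equations. Earlier global results cover particular classes, such as cohypomonotone maps [12], while spectral methods [13], [14] give linear or local guarantees.

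As applications, we extend the existence theorem of [1] to all compact convex sets and classify the rotation-invariant sets of Hessians. We also obtain a necessary and sufficient condition for robust integral control of uniformly stable nonlinear plants.

The construction combines classical ideas: the method of continuity [15], its realization by nested contractions [16], and separation of time scales [17]. The filter resembles Mann's mean value iteration [18] and Oustaloup's approximation of fractional integrators [19]. Our obstructions for gradient maps concern time-invariant algorithms with one evaluation per step. Without this restriction, Su, Zhang and Zhao [20], [21] recently showed that uniform non-degeneracy suffices, for example by alternating descent and ascent steps. Their methods use the gradient structure, which our positive results do not need.

## II. Problem statement and preliminary results

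### A. Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $DF$ for the Jacobian of $F$. For a map $g$ and two points $z,z'$, we abbreviate $\Delta g=g(z)-g(z')$ and $\Delta z=z-z'$. A superscript $+$ denotes the value at the next time step. A matrix is Schur if its spectral radius is less than one. Logarithms are natural.

### B. Problem statement

Consider the algorithm
$$x_{k+1}=Ax_k+BF(Cx_k) \tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$, $C\in\mathbb R^{d\times n}$ and $F:\mathbb R^d\to\mathbb R^d$. Optimization and saddle point problems correspond to $F=\nabla f$.

Let $\mathcal H\subset\mathbb R^{d\times d}$ be non-empty and compact. The class $\mathcal F(\mathcal H)$ consists of all $C^1$ maps with $DF(z)\in\mathcal H$ for every $z$, together with their pointwise limits. For the set of symmetric matrices between $M$ and $L$, mollification shows that this class contains the gradients of all functions in $S(M,L)$.

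**Problem 1.** Find $n$, matrices $(A,B,C)$ and constants $c\ge0$, $\rho\in[0,1)$ with the following property. For every $F\in\mathcal F(\mathcal H)$ there is $x^*$ with $F(Cx^*)=0$ such that
$$\|x_k-x^*\|\le c\rho^k\|x_0-x^*\|$$
for all $x_0$ and all $k$.

This is the design problem of [1] for a general class, with $n$ and $\rho$ left free. The next problem asks for much less.

**Problem 2.** Find $n$ and $(A,B,C)$ such that $F(Cx_k)\to0$ for $x_0=0$ and all affine maps $F(z)=Hz-b$ with $H\in\mathcal H$, $b\in\mathbb R^d$.

If $\mathcal H$ consists of symmetric matrices, these affine maps are the gradients of the quadratic objectives in the class.

### C. Linearly contractible sets and chains

**Definition 1 (Linearly contractible sets).** The set $\mathcal H$ is *linearly contractible* if there are continuous $P,Q:[0,1]\to\mathbb R^{d\times d}$ with $P(0)=I$, $Q(0)=0$ and $P(1)=0$ such that
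$$P(t)+Q(t)H\ \text{ is non-singular for all } t\in[0,1],\ H\in\mathcal H .$$

At $t=1$, this forces $Q(1)$ and all $H\in\mathcal H$ to be non-singular. The definition says that $\mathcal H$ can be shrunk to a point inside the invertible matrices, using only maps of the form $H\mapsto P+QH$. The following notion is a discrete, nonlinear counterpart.

**Definition 2 (Chains).** Let $(P_j,Q_j)$, $j=0,\dots,N$, be pairs of $d\times d$ matrices with
$$P_0=I,\qquad Q_0=0,\qquad P_N=0. \tag{2}$$
Set $g_j(z)=P_jz+Q_jF(z)$ and $h_j=g_{j-1}-g_j$. The pairs form a *chain of length $N$ for $F$* if, for all $z,z'$ and $j=1,\dots,N$,
$$\|\Delta h_j\|\le\tfrac15\|\Delta g_{j-1}\|. \tag{3}$$

**Lemma 3 (Properties of chains).**

1) *For a chain, every $g_j$ is a bijection of $\mathbb R^d$, and $F$ has exactly one zero $z^*$.*

2) *Suppose that (2) holds and that $G_j=P_j+Q_jH$ satisfies*
$$(G_{j-1}-G_j)^T(G_{j-1}-G_j)\preceq\tfrac1{25}\,G_{j-1}^TG_{j-1} \tag{4}$$
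*for all $H\in\mathcal H$ and $j=1,\dots,N$. Then the pairs form a chain for every $F\in\mathcal F(\mathcal H)$.*

For non-singular $G_{j-1}$, inequality (4) reads $\|(G_{j-1}-G_j)G_{j-1}^{-1}\|\le1/5$.

## III. Main results

We first turn a chain into an algorithm and a Lyapunov function. Then we show that chains exist whenever Problem 2 is solvable. All proofs are in the appendix.

### A. A class of algorithms and Lyapunov functions

Given a chain, set $\theta_j=4^{1-j}$. The algorithm has the state $x=(u_1,\dots,u_N)$ with $u_j\in\mathbb R^d$, and it reads
$$\begin{aligned} z&=u_1+\dots+u_N,\\ u_j^+&=(1-\theta_j)u_j+\theta_j\big[(P_{j-1}-P_j)z+(Q_{j-1}-Q_j)F(z)\big].\end{aligned} \tag{5}$$
This is of the form (1) with $n=Nd$ and $C=(I\ \cdots\ I)$. The bracket equals $h_j(z)$.

For $j=0,\dots,N$, define
$$z^{(j)}=g_j^{-1}(u_{j+1}+\dots+u_N).$$
This is the equilibrium value of $z$ when the slow blocks $u_{j+1},\dots,u_N$ are frozen. In particular, $z^{(0)}=z$ and $z^{(N)}=z^*$. Our Lyapunov function is
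$$V_F(x)=\max_{1\le j\le N}2^{-j}\|r_j\|,\qquad r_j=u_j-h_j(z^{(j)}).$$
The inverses $g_j^{-1}$ appear only in the analysis.

**Theorem 4 (Lyapunov function and convergence rate).** *Consider a chain of length $N$ for $F$, and let $x^*=(h_1(z^*),\dots,h_N(z^*))$. Then $Cx^*=z^*$. There are $\alpha,\beta>0$, depending only on $N$, such that along (5)*
$$\alpha\|x-x^*\|\le V_F(x)\le\beta\|x-x^*\|,\qquad V_F(x^+)\le\big(1-\tfrac12 4^{-N}\big)V_F(x).$$

Thus a fixed ratio of four between neighbouring time scales suffices, however long the chain is. This is what makes the polynomial bounds below possible.

### B. Synthesis of algorithms

The following theorem is the main result.

**Theorem 5 (Existence of solutions).** *For every non-empty compact set $\mathcal H\subset\mathbb R^{d\times d}$, the following statements are equivalent:*

i) *Problem 1 has a solution.*

ii) *Problem 2 has a solution.*

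iii) *$\mathcal H$ is linearly contractible.*

iv) *For some $N$, there are matrices satisfying (2) and (4) for all $H\in\mathcal H$.*

*Under iv), algorithm (5) solves Problem 1 with $n=Nd$ and $\rho=1-\frac12 4^{-N}$.*

**Remark 6.** Let $\mathcal H$ be semi-algebraic with rational data. The pairs $(P,Q)$ with $\det(P+QH)\neq0$ for all $H\in\mathcal H$ form an open semi-algebraic set. Statement iii) says that the connected component of $(I,0)$ meets $\{P=0\}$. Quantifier elimination and the computation of connected components are effective [22], so solvability of Problem 1 is decidable. This holds although the required order $n$ has no bound in terms of $d$, see Proposition 12.

An algorithm that works for quadratics can also be repaired directly.

**Theorem 7 (A filter for the Kalman and Markus–Yamabe problems).** *Let $\gamma\ge1$ and $\sigma\in(0,1)$. Set*
$$N=\Big\lceil5\gamma\log\frac1{1-\sigma}\Big\rceil,\qquad t_j=\frac{1-(1-\sigma)^{j/N}}{\sigma},\qquad \omega_j=t_j-t_{j-1}.$$
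*Let $T:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\|(DT(x))^k\|\le\gamma\sigma^k$ for all $x$ and all $k\ge1$. Then $T$ has a unique fixed point. From every initial state, all $y_j$ in the iteration*
$$y_j^+=(1-\theta_j)y_j+\theta_jT(\omega_1y_1+\dots+\omega_Ny_N),\qquad j=1,\dots,N, \tag{6}$$
*converge to this fixed point with rate $1-\frac18(1-\sigma)^{7\gamma}$.*

**Remark 8.** The hypothesis concerns powers of single Jacobians, not products along trajectories. It does not make $x^+=T(x)$ globally convergent [2], [6].

Let $(A,B,C)$ be a minimal realization of a solution of Problem 2, and let $F\in\mathcal F(\mathcal H)$ be $C^1$. All matrices $A+BHC$ are Schur by Appendix C. By compactness, $T(x)=Ax+BF(Cx)$ satisfies the hypothesis with constants independent of $F$. Its fixed point $x^*$ is also the fixed point of (1) for the affine map $z\mapsto F(Cx^*)+H(z-Cx^*)$. Hence $F(Cx^*)=0$.

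The iteration (6) is again of the form (1). It filters each state coordinate separately, so it preserves the communication pattern of a distributed implementation of $T$.

### C. Comparison to arbitrary deterministic methods

We now ask how much is lost by using (5) in place of an arbitrary nonlinear, adaptive method. Let $\mathcal G$ be the class of all maps, in all dimensions, that satisfy
$$a\|\Delta z\|^2+2b\,\Delta z^T\Delta F+c\|\Delta F\|^2\ge0 \tag{7}$$
for all $z,z'$ and all $(a,b,c)$ in a given, possibly infinite, subset of $\mathbb R^3$. Lipschitz continuity, strong monotonicity, cocoercivity, cohypomonotonicity and all their combinations have this form. As in the theory of scaled relative graphs [23], we associate with $\mathcal G$ the set
$$\Lambda=\{\lambda\in\mathbb C:\ a+2b\operatorname{Re}\lambda+c|\lambda|^2\ge0\text{ for all given }(a,b,c)\}.$$

We assume that $\Lambda$ is bounded and $0\notin\Lambda$, so that the class is uniformly bi-Lipschitz. We also assume that $\Lambda$ contains a number $m>0$, and we exclude the trivial case $\Lambda=\{m\}$.

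If $\Lambda$ meets $(-\infty,0]$, set $\rho_\Lambda=1$. Otherwise, let $\varphi$ be a conformal map from the unit disc onto the component of $(\mathbb C\cup\{\infty\})\setminus\Lambda$ that contains $\infty$, with $\varphi(0)=\infty$. Set $\rho_\Lambda=|\varphi^{-1}(0)|<1$. This is the classical optimal convergence factor of polynomial iterations for *linear* equations with spectrum in $\Lambda$ [13].

**Theorem 9 (Dimension-free solvability).** *Under these assumptions, the following holds.*

1) *For every $k$ and all sufficiently large $d$, consider a deterministic method that evaluates $F$ at $k$ points of $\mathbb R^d$ and returns $\hat z$. There is an affine $F\in\mathcal G$ with $\|z^*\|=1$ and $\|\hat z-z^*\|\ge\rho_\Lambda^k$.*

2) *If $\Lambda$ does not meet $(-\infty,0]$, then one algorithm (5) with scalar coefficients converges globally for all $F\in\mathcal G$, in all dimensions, with rate*
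$$\rho=1-\frac18\Big(\frac{1-\rho_\Lambda}{1+\rho_\Lambda}\Big)^{8}.$$

Hence a dimension-free linear rate is possible exactly when (7) forbids $\Delta F$ to point opposite to $\Delta z$. For example, fix bi-Lipschitz bounds and $\delta\in(0,\pi/2]$, and require the angle between $\Delta F$ and $\Delta z$ to be at most $\pi-\delta$. This condition is of the form (7), since it is equivalent to $\|\Delta F+s\Delta z\|\ge s\sin\delta\,\|\Delta z\|$ for all $s\ge0$. Monotonicity is the case $\delta=\pi/2$. By Theorem 9, every $\delta>0$ suffices.

## IV. Examples and applications

### A. Convex sets of Hessians

The equivalence between non-singularity and solvability found in [1] holds for all compact convex sets, and even for star-shaped ones.

**Corollary 10 (Star-shaped sets).**

1) *Let $\mathcal H$ be compact and star-shaped with respect to $H_0\in\mathcal H$. Problem 1 is solvable if and only if all $H\in\mathcal H$ are non-singular. If their singular values lie in $[m,l]$ with $m>0$ and $\kappa=l/m$, one can take $N=\lceil10\kappa\rceil$, $P_j=(1-j/N)I$ and $Q_j=(j/N)H_0^{-1}$.*

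2) *For $\kappa\ge6$, every $k$ and all sufficiently large $d$, there is such a set of not necessarily symmetric matrices, with singular values in $[1/\kappa,1]$, on which the lower bound of Theorem 9 holds with $(1-2e^{-\kappa/6})^k$ in place of $\rho_\Lambda^k$.*

In this generality, the exponential dependence on $\kappa$ is therefore unavoidable for every deterministic method.

### B. Saddle points of unknown orientation

Without star-shapedness, non-singularity is no longer sufficient. The next result covers all classes defined through the eigenvalues of the Hessian alone.

**Proposition 11 (Rotation-invariant sets).** *Let $\mathcal H$ be a non-empty compact set of symmetric matrices that is invariant under orthogonal similarity. Problem 1 is solvable if and only if every $H\in\mathcal H$ is definite and, in case $d$ is odd, they all have the same sign.*

Thus an algorithm (1) needs some information on the orientation of a saddle. In even dimension, one algorithm can handle strongly convex and strongly concave functions together. In odd dimension it cannot.

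For sectors, $n=d$ states suffice [1]. In general, no bound of this kind exists.

**Proposition 12 (Unbounded order).** *For every integer $k\ge1$ there is a compact connected set of symmetric $2\times2$ matrices, each with one eigenvalue in $[1,2]$ and one in $[-2,-1]$, for which Problem 1 is solvable but every solution has $n\ge k-1$.*

### C. Application to integral control

Suppose that $F$ is the steady-state map of an unknown plant
$$\xi^+=\Phi(\xi,z),\qquad v=\Psi(\xi,z),$$
whose state lies in a normed space. Fix $a\in[0,1)$ and $l>0$. We call the plant *admissible* if there are $F\in\mathcal F(\mathcal H)$ and an $l$-Lipschitz map $\bar\xi$ such that, for all $\xi$ and $z$,
$$\|\Phi(\xi,z)-\bar\xi(z)\|\le a\|\xi-\bar\xi(z)\|,\qquad\|\Psi(\xi,z)-F(z)\|\le l\|\xi-\bar\xi(z)\|.$$
Unknown constant references and output disturbances are included, because $\mathcal F(\mathcal H)$ is invariant under adding constants.

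**Theorem 13 (Robust regulation).** *There is a linear controller $x^+=Ax+Bv$, $z=Cx$, that achieves $v_k\to0$ for all admissible plants and all initial states if and only if $\mathcal H$ is linearly contractible. In that case the controller can be chosen so that the closed loop converges exponentially, with a rate independent of the plant.*

## V. Conclusion

We characterized the compact sets of Hessians or Jacobians for which a globally convergent algorithm of the form (1) exists. The quadratic members of the class decide the question, and an explicit algorithm with geometrically spaced time scales works whenever any algorithm of this form does. For the classes of Theorem 9, it is optimal among deterministic methods up to a fixed polynomial.

The results do not determine optimal rates, and on sectors our algorithm is slower than the accelerated methods of [1]. We do not know the smallest exponent that can replace $8$ in Theorem 9. We also do not know whether algorithms (1) can achieve a polynomial dependence on $\kappa$ for all convex sets of symmetric matrices.

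## References

[1] D. Gramlich, C. Ebenbauer, C. W. Scherer. Convex synthesis of accelerated gradient algorithms for optimization and saddle point problems using Lyapunov functions. arXiv preprint, 2020.

[2] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[3] C. W. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.* 59, 2021.

[4] J. Miller, C. Scherer, F. Jakob, A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.

[5] R. E. Kalman. Physical and mathematical mechanisms of instability in nonlinear automatic control systems. *Trans. ASME* 79, 1957.

[6] W. P. Heath, J. Carrasco, M. de la Sen. Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica* 60, 2015.

[7] A. Cima, A. Gasull, F. Mañosas. The discrete Markus–Yamabe problem. *Nonlinear Anal.* 35, 1999.

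[8] V. Blondel, M. Gevers, R. Mortini, R. Rupp. Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. *SIAM J. Control Optim.* 32, 1994.

[9] M. Morari. Robust stability of systems with integral control. *IEEE Trans. Automat. Control* 30, 1985.

[10] C. A. Desoer, C.-A. Lin. Tracking and disturbance rejection of MIMO nonlinear systems with PI controller. *IEEE Trans. Automat. Control* 30, 1985.

[11] J. W. Simpson-Porco. Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Trans. Automat. Control* 66, 2021.

[12] A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. *ICML*, 2024.

[13] T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40, 1998.

[14] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

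[15] J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[16] Yu. L. Gaponenko. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Comput. Math. Math. Phys.* 26, 1986.

[17] P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control.* Academic Press, 1986.

[18] W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.* 4, 1953.

[19] A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I* 47, 2000.

[20] H. Su, L. Zhang, J. Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.

[21] H. Su, L. Zhang, J. Zhao. Descent–ascent structure of uniform nondegeneracy. arXiv:2610.06115, 2026.

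[22] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

[23] E. K. Ryu, R. Hannah, W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.* 194, 2022.

[24] P. L. Duren. *Univalent Functions.* Springer, 1983.

[25] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## Appendix: Proofs

### A. Proof of Lemma 3

1) The map $g_0$ is the identity. Suppose that $g_{j-1}$ is a bijection. By (3), the map $\phi=h_j\circ g_{j-1}^{-1}$ is $\frac15$-Lipschitz. By the Banach fixed-point theorem, $\mathrm{id}-\phi$ is a bijection, and so is $g_j=(\mathrm{id}-\phi)\circ g_{j-1}$. Finally, $g_N=Q_NF$ is surjective. Hence $Q_N$ is non-singular and $F$ is a bijection.

2) Inequality (4) gives $\|G_jw\|\ge\frac45\|G_{j-1}w\|$ for all $w$. Since $G_0=I$, all $G_j$ are non-singular.

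Let $F$ be $C^1$ with Jacobians in $\mathcal H$, and suppose that $g_{j-1}$ is a bijection. Its Jacobian is non-singular, so it is a diffeomorphism. The Jacobian of $h_j\circ g_{j-1}^{-1}$ is $(G_{j-1}-G_j)G_{j-1}^{-1}$, evaluated at some $H\in\mathcal H$. Its norm is at most $\frac15$ on all of $\mathbb R^d$, which proves (3) for this $j$. By the argument in 1), $g_j$ is a bijection, and the induction continues. Inequality (3) is preserved under pointwise limits of $F$. ∎

### B. Proof of Theorem 4

From (3) and the triangle inequality, we obtain
$$\|\Delta g_j\|\le\tfrac65\|\Delta g_{j-1}\|,\qquad\|\Delta h_j\|\le\tfrac14\|\Delta g_j\|. \tag{8}$$

*Step 1 (bounds on $V_F$).* Write $u_j^*=h_j(z^*)$. Since $g_N(z^*)=0$, telescoping gives $\sum_{i>j}u_i^*=g_j(z^*)$. For $j=0$, this is $Cx^*=z^*$. Applying (8) to the points $z^{(j)}$ and $z^*$ gives
$$\|r_j-(u_j-u_j^*)\|=\|h_j(z^{(j)})-h_j(z^*)\|\le\tfrac14\sum_{i>j}\|u_i-u_i^*\|.$$
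This yields the upper bound on $V_F$. The lower bound follows by estimating $\|u_j-u_j^*\|$ successively for $j=N,N-1,\dots,1$.

*Step 2 (effect of the faster blocks).* Write $V=V_F(x)$. By definition, $g_{i-1}(z^{(i-1)})=u_i+g_i(z^{(i)})$. Therefore
$$r_i=g_{i-1}(z^{(i-1)})-g_{i-1}(z^{(i)}).$$
Set $p_j=h_j(z^{(0)})-h_j(z^{(j)})$. By (3) and (8),
$$\begin{aligned}\|p_j\|&\le\frac15\sum_{i=1}^j\|g_{j-1}(z^{(i-1)})-g_{j-1}(z^{(i)})\|\le\frac15\sum_{i=1}^j\Big(\frac65\Big)^{j-i}\|r_i\|\\&\le\frac15\,2^jV\sum_{s\ge0}\Big(\frac35\Big)^s=\frac12\,2^jV.\end{aligned} \tag{9}$$
The update (5) reads
$$u_j^+-u_j=\theta_j\big(h_j(z)-u_j\big)=\theta_j(p_j-r_j). \tag{10}$$
Hence $\|u_j^+-u_j\|\le\frac32\theta_j2^jV$.

*Step 3 (effect of the slower blocks).* We have $\sum_{i>j}\theta_i2^i\le\theta_j2^j$. By (8) and the definition of $z^{(j)}$,
$$\|h_j(z^{(j)+})-h_j(z^{(j)})\|\le\frac14\sum_{i>j}\|u_i^+-u_i\|\le\frac38\,\theta_j2^jV. \tag{11}$$

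*Step 4 (decrease).* By (10),
$$r_j^+=(1-\theta_j)r_j+\theta_jp_j-\big(h_j(z^{(j)+})-h_j(z^{(j)})\big).$$
Inserting (9) and (11) gives
$$2^{-j}\|r_j^+\|\le\big(1-\theta_j+\tfrac12\theta_j+\tfrac38\theta_j\big)V=\big(1-\tfrac18\theta_j\big)V.$$
The claim follows from $\theta_j/8\ge\theta_N/8=\frac124^{-N}$. ∎

### C. Proof of Theorem 5

i) ⇒ ii): The affine maps in Problem 2 belong to $\mathcal F(\mathcal H)$.

ii) ⇒ iii): Replace $(A,B,C)$ by a minimal realization. This does not change the outputs for $x_0=0$. Set $A_H=A+BHC$. For $F(z)=Hz-b$, we have
$$Cx_k=-\sum_{i<k}CA_H^iBb.$$
Since $HCx_k\to b$ for every $b$, the matrix $H$ is non-singular and $Cx_k\to H^{-1}b$. In particular, $CA_H^kB\to0$.

Output feedback preserves minimality. So the observability matrix $\mathcal O$ and the controllability matrix $\mathcal C$ of $(A_H,B,C)$ have full rank. From $\mathcal OA_H^k\mathcal C\to0$ we obtain $A_H^k\to0$. Thus $A_H$ is Schur and
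$$C(I-A_H)^{-1}B=-H^{-1}.$$

Fix $H_0\in\mathcal H$. For $t\in[0,1]$, define
$$K(t)=tC(I-tA_{H_0})^{-1}B,\qquad P(t)=I+K(t)H_0,\qquad Q(t)=-K(t). \tag{12}$$
Then $K(0)=0$ and $K(1)=-H_0^{-1}$, which gives the boundary values in Definition 1. By the identity $\det(I-XY)=\det(I-YX)$,
$$\det\big(P(t)+Q(t)H\big)=\det\big(I-K(t)(H-H_0)\big)=\frac{\det(I-tA_H)}{\det(I-tA_{H_0})}\ne0.$$

iii) ⇒ iv): On the compact set $[0,1]\times\mathcal H$, the smallest singular value of $P(t)+Q(t)H$ is at least some $\varepsilon>0$. Put $(P_j,Q_j)=(P(j/N),Q(j/N))$. For large $N$, uniform continuity gives $\|G_{j-1}-G_j\|\le\varepsilon/5$ on $\mathcal H$. This implies (4).

iv) ⇒ i): Combine Lemma 3 and Theorem 4. ∎

### D. Proof of Theorem 7

Let $F=\mathrm{id}-T$, $P_j=(1-t_j)I$ and $Q_j=t_jI$. Since $t_0=0$ and $t_N=1$, condition (2) holds. With $X=DT(x)$, we have $G_j=I-t_jX$. The Neumann series gives $\|X(I-tX)^{-1}\|\le\gamma\sigma/(1-t\sigma)$ for $t\in[0,1]$. Using $1-t_j\sigma=(1-\sigma)^{j/N}$, we obtain
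$$\|(G_{j-1}-G_j)G_{j-1}^{-1}\|\le\frac{\gamma\sigma\omega_j}{1-t_{j-1}\sigma}=\gamma\big(1-(1-\sigma)^{1/N}\big)\le\frac\gamma N\log\frac1{1-\sigma}\le\frac15.$$

Lemma 3, applied to the closure of the bounded set of Jacobians of $F$, shows that this is a chain. Here $h_j=\omega_jT$ with $\omega_j>0$, so the substitution $u_j=\omega_jy_j$ turns (5) into (6). Theorem 4 applies, and
$$\tfrac124^{-N}\ge\tfrac18(1-\sigma)^{5\gamma\log4}\ge\tfrac18(1-\sigma)^{7\gamma}.\qquad∎$$

### E. Proof of Theorem 9

*Step 1 (geometry of $\Lambda$).* The set $\Lambda$ is compact and invariant under conjugation. The map $\lambda\mapsto(\operatorname{Re}\lambda,|\lambda|^2)$ is a homeomorphism from the closed upper half-plane onto the convex set $\{(x,y):y\ge x^2\}$. It turns the inequalities defining $\Lambda$ into affine ones. Hence the upper half of $\Lambda$ has a convex image and is connected. It shares the point $m$ with the lower half, so $\Lambda$ is connected.

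Suppose that $-m'\in\Lambda$ for some $m'>0$. By the same convexity, $\Lambda$ contains the circle with diameter $[-m',m]$. This circle encloses $0$.

Suppose instead that $\Lambda$ misses $(-\infty,0]$. Since $\Lambda$ is connected and not a point, the component of its complement containing $\infty$ is conformally a disc. It contains $(-\infty,0]$. Normalize $\varphi$ by $\varphi(t)=-\tau/t+O(1)$ at $t=0$, with $\tau>0$. By uniqueness, $\varphi$ commutes with conjugation. So $\varphi^{-1}$ maps $(-\infty,0]$ into $(0,1)$, and $\varphi(\rho_\Lambda)=0$. On $(0,1)$, the derivative $\varphi'$ is real and non-zero, and it is positive near $0$. Hence it is positive on all of $(0,1)$.

*Step 2 (upper bound).* Assume that $\Lambda$ misses $(-\infty,0]$. For $\lambda\in\Lambda$, the function
$$\psi(t)=\frac{\tau}{\lambda-\varphi(t)}=t+O(t^2)$$
is holomorphic and injective on the unit disc. Every such function satisfies the following consequence of Bieberbach's inequality [24, Theorem 2.4]:
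$$\Big|\frac{\psi''(t)}{\psi'(t)}-\frac{2t}{1-t^2}\Big|\le\frac4{1-t^2},\qquad0\le t<1.$$
Define real functions $p,q$ by
$$G_t(\lambda)=p(t)+q(t)\lambda=\frac{\lambda-\varphi(t)}{\sqrt{\tau(1-t^2)\varphi'(t)}}.$$
They extend continuously to $t=0$ with $p(0)=1$ and $q(0)=0$. Moreover, $p(\rho_\Lambda)=0$. Since $G_t(\lambda)^{-2}=(1-t^2)\psi'(t)$, we obtain
$$\Big|\frac{\partial_tG_t(\lambda)}{G_t(\lambda)}\Big|\le\frac2{1-t^2}=\frac{\mathrm d}{\mathrm dt}\log\frac{1+t}{1-t}. \tag{13}$$

Let $\ell=\log\frac{1+\rho_\Lambda}{1-\rho_\Lambda}$ and $N=\lceil\ell/\log\frac65\rceil$. Choose $t_j$ with $\log\frac{1+t_j}{1-t_j}=j\ell/N$. Integrating (13) gives $G_{t_j}(\lambda)/G_{t_{j-1}}(\lambda)=e^\zeta$ with $|\zeta|\le\log\frac65$. Thus
$$|G_{t_j}(\lambda)-G_{t_{j-1}}(\lambda)|\le\tfrac15|G_{t_{j-1}}(\lambda)|\qquad\text{for all }\lambda\in\Lambda.$$

Now let $F\in\mathcal G$ and $z\ne z'$. By the Cauchy–Schwarz inequality, there is $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda=\Delta z^T\Delta F/\|\Delta z\|^2$ and $|\lambda|=\|\Delta F\|/\|\Delta z\|$. By (7), it lies in $\Lambda$. For all real $p,q$,
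$$\|p\Delta z+q\Delta F\|=|p+q\lambda|\,\|\Delta z\|.$$
Hence the pairs $(p(t_j)I,q(t_j)I)$ form a chain for $F$. Since $\log4<8\log\frac65$, we have $\frac124^{-N}\ge\frac18e^{-8\ell}$. Theorem 4 now proves 2).

*Step 3 (a hard linear map).* Let $\pi$ be a real polynomial of degree at most $k$ with $\pi(0)=1$. We claim that
$$\max_\Lambda|\pi|\ge\rho_\Lambda^k.$$
If $\rho_\Lambda=1$, apply the maximum principle inside the circle from Step 1. Otherwise, apply it to $t^k\pi(\varphi(t))$, which is holomorphic on the unit disc, and evaluate at $t=\rho_\Lambda$. Here we use that $\varphi(t)$ approaches $\Lambda$ as $|t|\to1$.

The expression $\int|\pi|^2\mathrm d\nu$ is convex and continuous in $\pi$. It is linear and continuous in $\nu$ on the weakly compact convex set of probability measures on $\Lambda$. The minimax theorem therefore gives one $\nu$ with $\int|\pi|^2\mathrm d\nu\ge\rho_\Lambda^{2k}$ for all such $\pi$. Only finitely many moments of $\nu$ matter. By Carathéodory's theorem, we may assume that $\nu$ has finitely many atoms $\lambda_1,\dots,\lambda_s$, with weights $\nu_i$.

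View $E=\mathbb C^s$ as a real Euclidean space, and set
$$H=\operatorname{diag}(\lambda_i),\qquad w=(\sqrt{\nu_i})_i,\qquad F_0(z)=H(z-w).$$
Summing over coordinates shows that $F_0$ satisfies (7). Let $E_0=\{0\}$, and let $E_i$ be the real span of $Hw,\dots,H^iw$. Then $F_0(E_{i-1})\subset E_i$ and $\|w\|=1$. By the choice of $\nu$,
$$\operatorname{dist}(w,E_k)=\inf_\pi\|\pi(H)w\|\ge\rho_\Lambda^k.$$

*Step 4 (arbitrary methods).* We use the resisting oracle technique [25]. Let $d\ge2s+k+1$. For a linear isometry $U:E\to\mathbb R^d$, set
$$F(z)=UF_0(U^Tz)+m(I-UU^T)z.$$
This is an orthogonal direct sum of two maps satisfying (7). So $F\in\mathcal G$, and its zero is $z^*=Uw$.

We construct $U$ while the method runs. When the $i$-th query $z_i$ is made, $U$ is already defined on $E_{i-1}$. Extend it isometrically to $E_i$ such that $U(E_i\cap E_{i-1}^\perp)$ is orthogonal to $z_1,\dots,z_i$. After the output $\hat z$ is announced, extend $U$ to $E$ such that $U(E_k^\perp)$ is orthogonal to all queries and to $\hat z$. The bound on $d$ leaves room for these choices.

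By construction, $U^Tz_i\in E_{i-1}$, and $F(z_i)$ depends only on the restriction of $U$ to $E_i$. So each answer can be given in time and agrees with the final map. Finally, $U^T\hat z\in E_k$, which gives
$$\|\hat z-z^*\|\ge\|U^T\hat z-w\|\ge\rho_\Lambda^k.\qquad∎$$

### F. Proof of Corollary 10

1) Non-singularity is necessary by Theorem 5. Conversely, assume it. By compactness, the singular values lie in some interval $[m,l]$ with $m>0$.

For $H\in\mathcal H$, let $H_t=(1-t)H_0+tH\in\mathcal H$ and $X=H_0^{-1}(H-H_0)$. Then $G_j=I+(j/N)X=H_0^{-1}H_{j/N}$. This matrix is non-singular and commutes with $X$. Therefore
$$\|(G_{j-1}-G_j)G_{j-1}^{-1}\|=\tfrac1N\big\|H_{(j-1)/N}^{-1}(H-H_0)\big\|\le\tfrac{2\kappa}N\le\tfrac15.$$

2) Define $\mathcal G$ by $\|\Delta F\|\le\|\Delta z\|$ and
$$\|\Delta F+s\Delta z\|\ge\frac{1+s}\kappa\|\Delta z\|\qquad\text{for all }s\ge0.$$
Let $\mathcal H$ consist of the matrices of its linear members. These are the matrices with $\|H\|\le1$ for which $(1-t)I+tH$ has no singular value below $1/\kappa$, for any $t\in[0,1]$. This set is compact and star-shaped with respect to $I$. The set $\Lambda$ is bounded, contains $1$ and misses $(-\infty,0]$.

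For $s_0\in[0,\frac12]$, the point $\lambda=-s_0+3i/\kappa$ lies in $\Lambda$. Indeed, $|\lambda|\le1$ and
$$\frac{1+s}\kappa\le\frac12\Big(\frac3\kappa+|s-s_0|\Big)\le|\lambda+s|.$$
For each $t\in(0,1)$ with $\varphi(t)\in[-\frac12,0]$, apply (13) to $\lambda=\varphi(t)+3i/\kappa$. The imaginary part of $\partial_tG_t/G_t$ is that of $-\varphi'(t)/(\lambda-\varphi(t))$. Hence $\kappa\varphi'(t)/3\le2/(1-t^2)$. Integrating over these $t$ gives
$$\frac\kappa6\le\log\frac{1+\rho_\Lambda}{1-\rho_\Lambda},$$
and thus $1-\rho_\Lambda\le2e^{-\kappa/6}$. The hard maps of Theorem 9 are affine members of $\mathcal G$, so they belong to $\mathcal F(\mathcal H)$. ∎

### G. Proof of Proposition 11

We check statement iii) of Theorem 5.

*Sufficiency.* Take $P(t)=(1-t)I$. If all matrices are definite with a common sign $\pm$, take $Q(t)=\pm tI$. If $d$ is even, take $Q(t)=t\Omega$ with $\Omega$ orthogonal and skew-symmetric. Then
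$$P(t)+Q(t)H=\Omega\big(tH-(1-t)\Omega\big).$$
For $t>0$, the second factor has a definite symmetric part and is therefore non-singular.

*Necessity.* Let $P,Q$ be as in Definition 1. By continuity in $t$, we have $\det(Q(1)H)>0$ on $\mathcal H$. So $\det H$ is non-zero and has constant sign. For odd $d$, this excludes the presence of both positive and negative definite matrices.

Suppose that some $H\in\mathcal H$ is indefinite. Let $U_\phi$ be the rotation by $\phi$ in a plane spanned by two eigenvectors whose eigenvalues have opposite signs. Then $H_\phi=U_\phi HU_\phi^T$, $\phi\in[0,\pi]$, is a loop in $\mathcal H$. The homotopy $Q(1)^{-1}(P(t)+Q(t)H_\phi)$ contracts this loop in $GL_d(\mathbb R)$.

On the other hand, moving all eigenvalues linearly to their signs deforms the loop, inside $GL_d(\mathbb R)$, into
$$U_\phi\operatorname{sign}(H)U_\phi^T=U_{2\phi}\operatorname{sign}(H).$$
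Up to a constant factor, this is one full turn in a plane. That loop generates the fundamental group of the identity component of $GL_d(\mathbb R)$, which is $\mathbb Z$ for $d=2$ and $\mathbb Z/2$ for $d\ge3$. This is a contradiction. ∎

### H. Proof of Proposition 12

Identify $\mathbb R^2$ with $\mathbb C$. The real-linear map $H_\eta z=\eta\bar z$ is symmetric and has the eigenvalues $\pm|\eta|$. Let $\mathcal H=\{H_\eta:\eta\in\Gamma\}$, where $\Gamma$ is the spiral
$$\Gamma=\{(1+s)e^{2\pi iks}:0\le s\le1\}.$$

*Step 1 (solvability).* The arc $\Gamma$ does not separate $0$ from $\infty$ on the Riemann sphere. Write a connecting path as $-\bar p(t)/\bar q(t)$, with continuous complex functions $p,q$ that have no common zero and satisfy $p(0)=1$, $q(0)=0$, $p(1)=0$. Set $P(t)z=p(t)z$ and $Q(t)z=q(t)\bar z$. Then $P(t)+Q(t)H_\eta$ is multiplication by $p(t)+q(t)\bar\eta\ne0$. Theorem 5 applies.

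*Step 2 (order).* Consider a solution of order $n$ and the functions (12). We have $K=R/\chi$, where the matrix polynomial $R$ and the polynomial $\chi$ have degree at most $n$. Let $t_0\in[0,1)$ be the largest zero of $\det K$ in $[0,1]$. It exists because $K(0)=0$ and $K(1)$ is non-singular. On $(t_0,1]$, define
$$Z=Q^{-1}P=-K^{-1}-H_0.$$
Its entries are polynomials of degree at most $2n$, divided by $\det R$. Moreover, $Z(1)=0$ and $\|Z(t)\|\to\infty$ as $t\downarrow t_0$.

Write $Z(t)z=\mu(t)z-\zeta(t)\bar z$. For $\eta\in\Gamma$, the determinant
$$\det(Z+H_\eta)=|\mu|^2-|\eta-\zeta|^2$$
never vanishes, and it is negative at $t=1$. Hence $|\mu|<|\eta-\zeta|$ throughout. Thus $\zeta$ avoids $\Gamma$, satisfies $\zeta(1)=0$, and tends to infinity as $t\downarrow t_0$.

Choose a subinterval on which $|\zeta|$ passes from $1$ to $2$ while staying in $[1,2]$. Let $\vartheta$ be a continuous argument of $\zeta$ there. Since $\zeta\notin\Gamma$, the function $\vartheta-2\pi k(|\zeta|-1)$ avoids $2\pi\mathbb Z$. So $\vartheta$ changes by more than $2\pi(k-1)$. Consequently, $\operatorname{Im}\zeta$ is not identically zero and has at least $2(k-1)$ zeros. It is a linear combination of the entries of $Z$, so it has at most $2n$ zeros. Hence $n\ge k-1$. ∎

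### I. Proof of Theorem 13

The static plants $v=Hz-b$ are admissible. So a regulating controller solves Problem 2, and necessity follows from Theorem 5.

For sufficiency, take matrices as in statement iv) of Theorem 5. Use (5) with $v$ in place of $F(z)$ and with $\theta_j=\theta4^{1-j}$, where
$$k_0=10\,l\max_j\|Q_{j-1}-Q_j\|,\qquad\theta=\min\Big\{1,\frac{1-a}{14\,k_0l}\Big\}.$$
Let $e=\|\xi-\bar\xi(z)\|$ and $W=\max\{V_F(x),k_0e\}$.

Equation (10) now holds with $p_j$ replaced by $p_j+n_j$, where $n_j=(Q_{j-1}-Q_j)(v-F(z))$. We have $\|n_j\|\le W/10\le2^jW/20$. Together with (9), this gives
$$\|p_j+n_j\|\le\tfrac{11}{20}2^jW,\qquad\|u_j^+-u_j\|\le\tfrac{31}{20}\theta_j2^jW.$$
Repeating Steps 3 and 4 of Appendix B, we obtain
$$2^{-j}\|r_j^+\|\le\big(1-\theta_j+\tfrac{11}{20}\theta_j+\tfrac{31}{80}\theta_j\big)W=\big(1-\tfrac1{16}\theta_j\big)W.$$
Since $\sum_j\theta_j2^j\le4\theta$, we also have $\|z^+-z\|\le7\theta W$. Therefore
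$$k_0e^+\le ak_0e+k_0l\|z^+-z\|\le(a+7k_0l\theta)W\le\tfrac{1+a}2W.$$
Hence $W^+\le\max\{1-\theta_N/16,\,(1+a)/2\}\,W$. It follows that $x\to x^*$ and $\xi\to\bar\xi(z^*)$ exponentially. Since $F$ is Lipschitz and $\|v\|\le\|F(z)\|+le$, the output tends to zero at the same rate. ∎
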